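# Recovering Latent Recurrences from Masked Sequences in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown linear recurrence of order $k$ over $\mathbb F_p$ can be recovered from $2k$ consecutive values. When each value is masked with constant probability, such a run takes exponentially long to appear, and the previous methods we know of need time $2^{\Omega(k)}$. We give a deterministic algorithm whose context length and running time are $\exp(O(\sqrt k\log^{3/2}k))$. It succeeds with high probability for every rule and every initial state. It allows any constant masking rate below one, and masks that depend on the sequence. A quasi-polynomial context already gives time $2^{o(k)}$. The algorithm uses equivalent recurrences at lags that are powers of $p$, which can be written down before the rule is known. Its analysis rests on a hyperplane restriction inequality and has no genericity assumption.

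## 1 Introduction

Chen et al. (2026) train Transformers on linear recurrences over $\mathbb F_p$ and study two sources of difficulty. The rule may be *latent*, so that it must be inferred from context, and some tokens may be *masked*. Their models find the combination harder than either alone, and their expressivity theorem covers only unmasked inputs.

Each difficulty has a classical solution. The Berlekamp–Massey algorithm recovers a latent rule from unmasked values, and Gaussian elimination fills in masked values under a known rule. Together they produce equations in which unknown coefficients multiply unknown tokens. With 10% independent masking, a window of $k+1$ tokens avoids this problem only with probability $0.9^{k+1}$. This leads to our question:

> *Does finding a latent rule behind a constant rate of masking require time exponential in its order?*

We show that it does not. Our starting point is an observation of Chen et al.: trained models handle masks by switching to equivalent recurrences at longer lags. Such formulas normally help only once the rule is known. Over $\mathbb F_p$, however, a sequence with annihilating polynomial $\sum_i f_iX^i$ also satisfies

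$$\sum_i f_i\,q_{t+ip^b}=0\qquad\text{for every } b\ge0. \tag{1}$$

Each new lag supplies more equations in the same unknowns. We prove that about $\sqrt k$ lags, combined with linearization in degree about $\sqrt k$, determine the rule. Our contributions are as follows.

- *Masked latent rules can be recovered in subexponential time.* If $p$ and the inverse probability of seeing a token are polynomial in $k$, time $\exp(O(\sqrt k\log^{3/2}k))$ suffices.
- *The guarantee holds for every rule.* An adversary who knows the sequence may choose the masking probabilities, provided each token keeps some chance of being seen. This includes the span masks of Chen et al.
- *Context can be traded for time.* A context of length $\exp(O(\log^3k))$ gives time $2^{O(k\log\log k/\log k)}$.
- *Transformers can represent the predictor.* Subexponential width and polynomial depth suffice for all $p^k$ rules under masking.

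Section 2 defines the task. Section 3 states the results, and Section 4 gives the algorithm. Section 5 discusses what remains open. Related work is in Appendix A, and the proofs are in Appendix B.

## 2 Masked Recurrence Sequences: Problem Setup

**Rules.** Let $p$ be prime. A rule $a\in\mathbb F_p^k$ and initial values $q_1,\dots,q_k$ generate

$$q_t=\sum_{i=1}^k a_iq_{t-i},\qquad t>k.$$

Both the rule and the initial values are arbitrary and unknown. This is the inter-trajectory setting of Chen et al., with the pool of all order-$k$ rules.

We call $(q_t)_{t>k}$ the *tail*. A polynomial $\sum_i h_iX^i$ *annihilates* the tail if $\sum_i h_iq_{t+i}=0$ for all $t>k$. Let

$$f(X)=f_0+f_1X+\dots+f_\kappa X^\kappa,\qquad f_\kappa=1,$$

be the monic annihilator of least degree. The polynomial $X^k-\sum_i a_iX^{k-i}$ still annihilates the tail after its factors of $X$ are removed. Hence $\kappa\le k$ and $f_0\ne0$. Identity (1) holds on the tail because $f(X^{p^b})=f(X)^{p^b}$.

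**Masks.** The observer sees $q_t$ if $m_t=0$ and the symbol $\bot$ if $m_t=1$. For $0<\rho\le1$, a random sequence $(m_t)$ is a *$\rho$-mask* if

$$\Pr[m_t=0\mid m_1,\dots,m_{t-1}]\ge\rho\qquad\text{for every }t.$$

Its law may depend on $q$ and need not be known to the observer. Two examples are:

- **Independent masks.** Masking each token with probability $1-\rho$ gives a $\rho$-mask.
- **Span masks.** The sampler of Chen et al. (Appendix B.2) starts a hole with probability $p_{\rm mask}$, draws its length uniformly from $\{1,\dots,M\}$, and then leaves a token visible. A hole of current length $l$ ends with probability $1/(M-l+1)$. So we may take $\rho=\min\{1-p_{\rm mask},1/M\}$.

**Task.** Given $p,k,\rho$ and the first $N$ observed tokens, an algorithm *recovers the recurrence* if it outputs $f$ and $q_{k+1},\dots,q_{k+\kappa}$. These determine every token after position $k$, masked or future. When $\kappa=k$, they also determine the rule $a$.

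## 3 Recovery Under Masking

### 3.1 Trading context for time

**Theorem 3.1 (Recovery from a masked context).** *Let $\lambda=\ln(100k^2/\rho)$, and let $j$ be an integer with $2\lambda\le j\le k$. There is a deterministic algorithm that reads*

$$N\le 3k\,(100pk^4/\rho)^j$$

*tokens and runs in time*

$$\Big(N\cdot(ej)^{\lceil 2k\lambda/j\rceil}\Big)^{O(1)}.$$

*For every rule, every initial state and every $\rho$-mask, it recovers the recurrence with probability at least $1-e^{-k}$.*

Taking $j=\lceil\sqrt{k\ln k}\,\rceil$ and $j=\lceil\ln^2k\rceil$ gives the following two bounds.

**Corollary 3.2 (Subexponential recovery).** *Suppose $p$ and $1/\rho$ are at most $k^{O(1)}$. For large $k$, the recurrence can be recovered with probability at least $1-e^{-k}$*

1. *with context and time $\exp(O(\sqrt k\log^{3/2}k))$;*
2. *with context $\exp(O(\log^3k))$ and time $\exp(O(k\log\log k/\log k))$.*

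**The direct methods are all exponential.** The table compares them with our bounds, for independent masks with fixed $p$ and fixed $\rho<1$.

| Method | Context | Time |
|---|---|---|
| Wait for $2k$ consecutive visible tokens | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| Guess the masked tokens in one window | $k^{O(1)}$ | $2^{\Theta(k)}$ |
| Try every rule | $k^{O(1)}$ | $p^kk^{O(1)}$ |
| Corollary 3.2(1) | $\exp(O(\sqrt k\log^{3/2}k))$ | $\exp(O(\sqrt k\log^{3/2}k))$ |
| Corollary 3.2(2) | $\exp(O(\log^3k))$ | $2^{O(k\log\log k/\log k)}$ |

Equivalently, in time polynomial in the context length $N$, the direct methods reach order $O(\log N)$. Our algorithm reaches order $\Omega(\log^2N/(\log\log N)^3)$.

**The obstacle is computational.** Lemma B.5 shows that $O(k^2\rho^{-1}\log p)$ tokens determine the tail with high probability. We use the longer context only to find it faster.

### 3.2 Expressivity of Transformers

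**Corollary 3.3 (Masked prediction for all rules).** *Fix $p$ and $\rho$, and let $k$ be large. Consider the softmax Transformers of Chen et al. (Appendix H.1), with $\bot$ added to the vocabulary. There is one with $k^{O(1)}$ layers, and with width and context length $N$ at most $\exp(O(\sqrt k\log^{3/2}k))$, that predicts $q_{N+1}$ with probability at least $1-e^{-k}$ for every rule, initial state and $\rho$-mask.*

The construction of Chen et al. checks each rule of the pool separately, so its width is of order $kp^k$ for the full pool. It needs only two layers and $2k$ unmasked tokens. Corollary 3.3 uses more depth and context, but it allows masks and has subexponential size.

## 4 How the Algorithm Finds the Rule

### 4.1 The algorithm

Set

$$\delta=\frac{\rho}{100k^2}=e^{-\lambda},\qquad d=\Big\lceil\frac{2k\lambda}{j}\Big\rceil .$$

Let $P$ be the least power of $p$ with $P\ge k^2/\delta$. Put $n=P^j$ and $N=k+2kn$. Divide positions $k+1,\dots,N$ into $2k$ consecutive *segments* of length $n$.

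We try the orders $r=0,1,\dots,k$ in turn. For $r=0$, the candidate is the polynomial $1$. For $r\ge1$, introduce variables $F_0,\dots,F_r$ for the unknown coefficients. Let $R=\mathbb F_p[F_0,\dots,F_r]$, and let $R_d$ be its space of forms of degree $d$. We maintain a subspace $J\subseteq R_d$ of derived equations, initially zero, and update it once per segment.

**Step 1: Form the relations.** Let $W=R_d/J$, and write $[h]$ for the class of $h$. Let $V$ be the space of formal sums $\sum_{t=0}^{n-1}h_tX^t$ with $h_t\in W$. The exponent of $X$ records a position in the segment. Let $\mathrm{Rel}\subseteq V$ be the span of

$$\sum_{i=0}^r[gF_i]\,X^{t+iP^b},\qquad g\in R_{d-1},\quad 0\le b<j,\quad 0\le t<n-rP^b. \tag{2}$$

These are the recurrences (1) at $j$ different lags, multiplied by forms in the unknown coefficients.

**Step 2: Eliminate the masked positions.** Let $s_0,\dots,s_{n-1}$ be the true values in the segment, and let $S$ be its set of visible positions. Let $V_S\subseteq V$ consist of the sums supported on $S$. Define

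$$\operatorname{ev}:V\to W,\qquad \operatorname{ev}\Big(\sum_t h_tX^t\Big)=\sum_t s_th_t .$$

Replace $J$ by the subspace $J'\supseteq J$ with

$$J'/J=\operatorname{ev}(\mathrm{Rel}\cap V_S). \tag{3}$$

This computation uses only visible values.

**Step 3: Read off a candidate.** After the last segment, suppose $\dim R_d/J=1$ and $[F_r^d]\ne0$. Define the candidate $f'=\sum_i f'_iX^i$ by

$$[F_iF_r^{d-1}]=f'_i\,[F_r^d].$$

Otherwise order $r$ has no candidate.

**Step 4: Test the candidate.** Accept $f'$ if $f'_0\ne0$ and some sequence annihilated by $f'$ matches all visible tokens at positions $k<t\le N$. This is a linear system. Output the first accepted candidate, together with the first $r$ values of the matching sequence.

### 4.2 Why the equations suffice

**The gains from different lags multiply.** One lag leaves roughly a fraction $k/(k+d)$ of $V$ outside the relations. With $j$ lags, this fraction falls to at most $(k/(k+d))^j$, up to a boundary term (Lemma B.2). To make it small, the product $jd$ must exceed $k$ by a logarithmic factor. The cost is exponential in $j+d$, up to logarithmic factors, which explains the square root.

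**Each segment makes proportional progress.** When $V/\mathrm{Rel}$ is small, a typical position contributes little beyond the earlier visible positions, even if it is masked. At the correct order, this forces $\dim W-1$ to halve in each update (Lemma B.4). The bound on $V/\mathrm{Rel}$ holds for *every* subspace $J$, so the argument can be repeated until only the true rule remains.

## 5 Conclusion

A constant rate of masking does not force an exponential search for a latent linear rule over a small prime field. The equivalent recurrences at lags $p^b$, which are redundant for a known rule, give a subexponential algorithm for an unknown one.

The result is asymptotic and does not explain training behavior at small orders. We do not know whether polynomial time is possible, or whether a polynomial context allows time $2^{o(k)}$. The method also needs the positions of the missing values, so it does not handle tokens replaced by wrong values.

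## A Related Work

**Recovering recurrences over finite fields.** Berlekamp (1968) and Massey (1969) solve the unmasked problem in polynomial time. Kaltofen and Pernet (2014) handle adversarial errors by searching for uncorrupted blocks or arithmetic progressions. Under independent masking at a constant rate, such progressions are exponentially rare. Canteaut and Filiol (2000) and Cluzeau (2007) recover unknown feedback polynomials from noisy streams by searching for sparse multiples, at a cost exponential in the order for general rules. Meier and Staffelbach (1989) used (1) to obtain extra parity checks for a *known* rule, and we borrow that idea. To our knowledge, no earlier algorithm recovers an unknown rule in time $2^{o(k)}$ at any fixed positive masking rate, even for $p=2$ and a random rule.

**Learning with missing observations.** Over $\mathbb C$, Hankel completion can use convex relaxations (Chen and Chi, 2014), which rely on norms and do not carry over to $\mathbb F_p$. For independent examples, waiting for complete observations can be essentially optimal, as *Learning with Erasures* shows for halfspaces of small margin. A similar obstruction holds for independent windows of $k+1$ tokens with uniform initial states. If all coefficients of the rule are nonzero, the visible part of any incomplete window is uniform. Our algorithm avoids this obstruction by using overlapping windows of one sequence. The definition of a $\rho$-mask is a one-sided version of that of Santha and Vazirani (1986).

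**Linearization and its analysis.** Multiplying equations by monomials and then eliminating is the XL method (Courtois et al., 2000). Reusing derived equations appears in Ding et al. (2008). Estimates for these methods often assume generic behavior, and Arora and Ge (2011) give a rigorous analysis for independent random samples. Lemma B.1 below is a proportional form of the restriction theorem of Green (1989), for the kind of non-generic linear forms treated by Caviglia (2021). We include a proof that follows Green's induction and claim no novelty for it. The telescoping sum in Lemma B.4 is modeled on the area theorem for erasure codes (Ashikhmin et al., 2004). Our contribution is to combine these tools with the lags in (1) and prove that the resulting iteration contracts for every rule.

## B Correctness of the Algorithm

### B.1 Parameters

We keep the notation of Section 4. The hypothesis $2\lambda\le j\le k$ gives $j\ge2$ and $2\le d\le k$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, every $r\le k$ satisfies

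$$\Big(\frac r{r+d}\Big)^j\le e^{-jd/(2k)}\le\delta,\qquad \frac{jr}{P}\le\delta. \tag{4}$$

Also, $n\ge P^2$, $P\ge p$ and $P\ge100k^4/\rho$. Therefore

$$\delta n\ge k^2P\ge 3k+1,\qquad \rho n\ge100k^4p\ge2k\ln p+3k. \tag{5}$$

### B.2 Restriction along the moment curve

For an indeterminate $x$, write $\ell(x)=\sum_{i=0}^r x^iF_i$. We extend scalars to include $x$ whenever it appears. This does not change dimensions.

**Lemma B.1 (Proportional restriction).** *Let $K$ be a field, and let $A$ be a quotient of $K[F_0,\dots,F_r]$ by a homogeneous ideal. Suppose $\dim A_1\le\mu$, where $\mu\ge1$ is an integer. Then, for a new indeterminate $x$ and every integer $d\ge1$,*

$$\dim\,(A/\ell(x)A)_d\le\frac{\mu-1}{\mu-1+d}\,\dim A_d .$$

*Proof.* Put $\ell=\ell(x)$, $\alpha=\dim(A/\ell A)_d$ and $\beta=\dim\ell A_{d-1}$. As $\alpha+\beta=\dim A_d$, the claim is equivalent to $d\alpha\le(\mu-1)\beta$. We use induction on $\mu+d$, over all fields simultaneously.

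If $A_1=0$, then $\alpha=0$. Otherwise $\ell\ne0$, because the $F_i$ span $A_1$ and $x$ is transcendental over $K$. Hence $\dim(A/\ell A)_1\le\mu-1$. If $\mu=1$, this gives $\alpha=0$. If $d=1$, it gives $\alpha\le\mu-1$, while $\beta=1$.

Now let $\mu,d\ge2$. Take a second indeterminate $x'$, and set

$$\ell'=\ell(x'),\qquad \alpha'=\dim(A/(\ell,\ell'))_d,\qquad \beta'=\alpha-\alpha'.$$

The induction hypothesis for $A/\ell A$ over $K(x)$ gives

$$d\alpha'\le(\mu-2)\beta'. \tag{6}$$

By definition, $\beta'$ is the dimension of $(\ell A_{d-1}+\ell'A_{d-1})/\ell A_{d-1}$. Exchanging $x$ and $x'$ shows that it is also the dimension of

$$(\ell A_{d-1}+\ell'A_{d-1})/\ell'A_{d-1}.$$

This space is a quotient of $\ell A_{d-1}/\ell\ell'A_{d-2}$.

Let $C=A/\operatorname{Ann}(\ell)$, an algebra over $K(x)$ with $\dim C_1\le\mu$. Multiplication by $\ell$ identifies $C_{d-1}$ with $\ell A_{d-1}$, and $(C/\ell'C)_{d-1}$ with $\ell A_{d-1}/\ell\ell'A_{d-2}$. The induction hypothesis for $C$ in degree $d-1$ now gives

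$$\beta'\le\dim(C/\ell'C)_{d-1}\le\frac{\mu-1}{\mu+d-2}\,\beta. \tag{7}$$

Combining (6) and (7) yields

$$d\alpha=d\alpha'+d\beta'\le(\mu+d-2)\beta'\le(\mu-1)\beta. \qquad\blacksquare$$

### B.3 The dimension of the relation space

**Lemma B.2 (The relations have small codimension).** *Let $1\le r\le k$, let $J\subseteq R_d$ be any subspace, and put $w=\dim R_d/J$. Then*

$$\dim V/\mathrm{Rel}\le2\delta nw.$$

*Proof.* Let $A$ be the quotient of $R$ by the ideal generated by $J$. Then $A_{d-1}=R_{d-1}$ and $A_d=W$. Apply Lemma B.1 successively with $\mu=r+1$ and independent indeterminates $x_0,\dots,x_{j-1}$. By (4),

$$\dim\big(A/(\ell(x_0),\dots,\ell(x_{j-1}))\big)_d\le\Big(\frac r{r+d}\Big)^jw\le\delta w.$$

Consider the polynomial vectors

$$\sum_{i=0}^r[gF_i]\,x_b^i,\qquad g\in R_{d-1},\quad 0\le b<j.$$

By the preceding bound, we can choose $\nu\ge(1-\delta)w$ of them that are linearly independent over $\mathbb F_p(x_0,\dots,x_{j-1})$.

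Multiply each chosen vector by every monomial $\prod_b x_b^{\varepsilon_b}$ with $0\le\varepsilon_b<P-r$. The resulting $\nu(P-r)^j$ vectors are linearly independent over $\mathbb F_p$. Each has degree less than $P$ in every variable.

On polynomials with these degree bounds, the substitution $x_b=X^{P^b}$ is injective, by uniqueness of base-$P$ expansions. It takes each of our vectors to a generator (2) with $t=\sum_b\varepsilon_bP^b$. All exponents in this generator are less than $P^j=n$. Using (4) again,

$$\dim\mathrm{Rel}\ge(1-\delta)\,w\,n\,(1-r/P)^j\ge(1-2\delta)nw.$$

Since $\dim V=nw$, the lemma follows. $\blacksquare$

### B.4 From visible positions to all positions

**Lemma B.3 (Sums chosen before the mask).** *Let $v_0,\dots,v_{n-1}\in\{0,1\}$ satisfy $\Pr[v_t=1\mid v_0,\dots,v_{t-1}]\ge\rho$. Let $y_t\in[0,1]$ be a function of $v_0,\dots,v_{t-1}$. Suppose $\sum_t v_ty_t\le Y$ always holds, for a constant $Y$. Then, for $u\ge0$,*

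$$\Pr\Big[\sum_t y_t>\frac2\rho(Y+u)\Big]\le e^{-u}.$$

*Proof.* Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$\mathbb E[e^{-v_ty_t}\mid v_0,\dots,v_{t-1}]\le1-\rho(1-e^{-y_t})\le e^{-\rho y_t/2}.$$

Thus $\exp\big(\sum_t(\rho/2-v_t)y_t\big)$ has expectation at most one. On the stated event it exceeds $e^u$, so Markov's inequality applies. $\blacksquare$

### B.5 Contraction on one segment

Assume $\kappa\ge1$, and consider the trial order $r=\kappa$. Identify $f$ with the point $(f_0,\dots,f_\kappa)$, and put

$$I_f=\{h\in R_d:h(f)=0\}.$$

This subspace has codimension one in $R_d$.

**Lemma B.4 (Each update contracts).** *Condition on the mask before a segment, and suppose $J\subseteq I_f$ at its start. Then $J'\subseteq I_f$ always holds. Moreover, with probability at least $1-e^{-3k}$,*

$$\dim R_d/J'-1\le\tfrac14\dim R_d/J.$$

*Proof.* Put $w=\dim R_d/J\ge1$.

**All derived equations are valid.** The image of a generator (2) under $\operatorname{ev}$ is the class of $g\sum_i s_{t+iP^b}F_i$. This form vanishes at $f$ by (1), since $P^b$ is a power of $p$. Hence $\operatorname{ev}(\mathrm{Rel})\subseteq I_f/J$, and so $J'\subseteq I_f$.

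**A typical position contributes few dimensions.** Define

$$\Psi:V\to(V/\mathrm{Rel})\oplus W,\qquad \Psi(z)=(z+\mathrm{Rel},\ \operatorname{ev}(z)).$$

By Lemma B.2, its target has dimension at most $(2\delta n+1)w$. For $0\le t\le n$, let $E_t$ be the image under $\Psi$ of the sums supported on $S\cap[0,t)$. For $t<n$, set

$$\Gamma_t=\{h\in W:\Psi(hX^t)\in E_t\},\qquad c_t=w-\dim\Gamma_t.$$

The number $c_t$ is defined whether or not $t$ is visible. Since $q$ and $J$ are fixed, it depends only on the mask before $t$.

If $t\in S$, then $\dim E_{t+1}=\dim E_t+c_t$. Summing over visible positions gives

$$\sum_{t\in S}c_t=\dim E_n\le(2\delta n+1)w.$$

Apply Lemma B.3 with $v_t=\mathbf 1[t\in S]$, $y_t=c_t/w$ and $u=3k$. By (5), with probability at least $1-e^{-3k}$,

$$\sum_{t=0}^{n-1}c_t\le\frac2\rho\,(2\delta n+1+3k)\,w\le\frac{6\delta nw}{\rho}.$$

Assume this bound from now on. The segment contains at least $n/(4\kappa)$ disjoint blocks of $2\kappa$ consecutive positions. One of them, starting at some position $t_0$, therefore satisfies

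$$\sigma:=\sum_{t=t_0}^{t_0+2\kappa-1}c_t\le\frac{24\kappa\delta w}{\rho}. \tag{8}$$

**Most multiples of the equations in this block are derived.** For $t_0\le\tau<t_0+\kappa$, define

$$L_\tau=\sum_{i=0}^\kappa s_{\tau+i}F_i.$$

These linear forms may involve masked values. They are used only in the analysis. Let

$$G_\tau=\{g\in R_{d-1}:[gF_i]\in\Gamma_{\tau+i}\text{ for }i=0,\dots,\kappa\}.$$

Its codimension in $R_{d-1}$ is at most $\sum_{i=0}^\kappa c_{\tau+i}\le\sigma$.

Take $g\in G_\tau$, and put $z=\sum_i[gF_i]X^{\tau+i}$. This is a generator (2) with $b=0$, so $\Psi(z)=(0,[gL_\tau])$. By the definition of the spaces $\Gamma_{\tau+i}$, there is also some $z'\in V_S$ with $\Psi(z')=\Psi(z)$.

The first component of this equality shows that $z'\in\mathrm{Rel}\cap V_S$. The second shows that $\operatorname{ev}(z')=[gL_\tau]$. By (3), we conclude that $gL_\tau\in J'$. Consequently,

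$$\dim\big((L_\tau R_{d-1}+J')/J'\big)\le\sigma. \tag{9}$$

**These equations generate all of $I_f$.** The $\kappa$ forms $L_\tau$ vanish at $f$. We claim that they are linearly independent.

Suppose $\sum_{l=0}^{\kappa-1}\gamma_lL_{t_0+l}=0$. Comparing coefficients shows that the sequence $\big(\sum_l\gamma_lq_{t+l}\big)_{t>k}$ has $\kappa$ consecutive zeros. This sequence is annihilated by $f$. Since $f_0$ and $f_\kappa$ are nonzero, the zeros propagate in both directions. Thus $\sum_l\gamma_lX^l$ annihilates the tail, and the minimality of $f$ forces $\gamma=0$.

Because $F_\kappa(f)=1$, the forms $L_\tau$ together with $F_\kappa$ are a basis of $R_1$. In this basis, every monomial of degree $d$ except $F_\kappa^d$ is divisible by some $L_\tau$. Hence $I_f=\sum_\tau L_\tau R_{d-1}$. By (8) and (9),

$$\dim R_d/J'-1=\dim I_f/J'\le\kappa\sigma\le\frac{24k^2\delta}{\rho}\,w\le\frac w4. \qquad\blacksquare$$

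### B.6 Continuation from a masked context

Call a sequence $(q'_t)_{t>k}$ *admissible* if it is annihilated by a monic polynomial of degree at most $k$ with nonzero constant term.

**Lemma B.5 (Unique continuation under masking).** *Let $B\ge1$ be an integer. With probability at least $1-p^{2k}(1-\rho)^B$, the tail is the only admissible sequence that matches the visible tokens at positions $k<t\le k+2kB$.*

*Proof.* Every admissible sequence satisfies a monic recurrence of degree exactly $k$, obtained by multiplying its annihilator by a power of $X$. There are therefore at most $p^{2k}$ admissible sequences.

Fix one that differs from the tail, and let $f'$ be an annihilator as in the definition. As in the unmasked continuation lemma of Chen et al., the difference of the two sequences is annihilated by $ff'$. This product has degree at most $2k$ and nonzero constant term. So the difference cannot have $2k$ consecutive zeros.

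The sequences thus disagree at $B$ fixed positions in the stated range. By successive conditioning, all of these are masked with probability at most $(1-\rho)^B$. A union bound completes the proof. $\blacksquare$

### B.7 Completion of Theorem 3.1

**Correctness.** If $\kappa\ge1$, apply Lemma B.4 to each of the $2k$ segments at trial order $\kappa$. Apply Lemma B.5 with $B=n$. By (5), its failure probability is at most $e^{-3k}$. All these conclusions hold together except with probability

$$(2k+1)e^{-3k}\le e^{-k}.$$

Assume that they hold.

For $\kappa\ge1$, let $w$ and $w'$ be the dimensions of $R_d/J$ before and after an update. If $w\ge2$, then

$$w'-1\le w/4\le(w-1)/2.$$

If $w=1$, then $w'=1$. Initially $w=\binom{\kappa+d}{d}\le4^k$, so $w=1$ after $2k$ updates. At that point $J=I_f$.

Now $F_\kappa^d\notin I_f$, while $F_iF_\kappa^{d-1}-f_iF_\kappa^d\in I_f$ for every $i$. Step 3 therefore returns $f$. If $\kappa=0$, the candidate at order zero is already $f=1$. In both cases $f$ passes Step 4.

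By Lemma B.5, the matching sequence of any accepted candidate is the tail. No candidate of degree less than $\kappa$ annihilates the tail. Hence the first accepted candidate is $f$, and the values output with it are correct.

**Resources.** We have $P\le100pk^4/\rho$, so

$$N=k+2kP^j\le3k(100pk^4/\rho)^j.$$

Since $d\le k$ and $k/d\le j/2$, every space $R_d$ used by the algorithm has dimension at most

$$D=\binom{k+d}{d}\le\Big(\frac{2ek}{d}\Big)^d\le(ej)^d.$$

There are at most $2k^2$ updates. Each is a linear algebra computation on at most $jnD$ vectors of length at most $nD$. The tests take time polynomial in $N$. The total time is $(ND)^{O(1)}$, as claimed. $\blacksquare$

### B.8 Implementation by a Transformer

*Proof of Corollary 3.3.* This is a routine simulation of the algorithm with the parameters of Corollary 3.2(1). Put $T=ND=\exp(O(\sqrt k\log^{3/2}k))$.

Over a fixed prime field, ranks, bases, kernels and solutions of linear systems of size $T^{O(1)}$ have Boolean circuits of size $T^{O(1)}$ and depth $O(\log^2T)$ (Borodin et al., 1982; Mulmuley, 1987). The algorithm makes $k^{O(1)}$ such calls. The constraint of being supported on $S$ is given by a diagonal matrix read from the input. Extending the system in Step 4 by one position also gives $q_{N+1}$. The predictor therefore has a NAND circuit of size $T^{O(1)}$ and depth $k^{O(1)}$.

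Embed each token as a constant coordinate followed by its one-hot code. The offset retrieval lemma of Chen et al. (Lemma H.6) states that, for a fixed context length, a rotary softmax head can copy the value vector at a prescribed offset with arbitrarily small error. Use $N-1$ such heads in the first layer to copy all earlier codes into separate coordinates at position $N$, with error at most $1/4$. The first feed-forward network restores exact bits through

$$u\mapsto\operatorname{ReLU}(2u-\tfrac12)-\operatorname{ReLU}(2u-\tfrac32).$$

Each later layer has zero attention output. It evaluates one level of the circuit into unused coordinates, using

$$\operatorname{NAND}(u,v)=1-\operatorname{ReLU}(u+v-1).$$

The output map reads the one-hot code of the prediction. The network has width $T^{O(1)}$ and $k^{O(1)}$ layers, and it is correct whenever the algorithm is. $\blacksquare$
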